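# How Often Must a Riemannian Gradient Table Move? Tight Rates for MASAGA with k Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** MASAGA minimizes a sum of $n$ functions on a Riemannian manifold by keeping a table of past gradients in the tangent space at one point, which we call the anchor. We ask how often the anchor has to move, and show that each anchor is worth exactly one power of $1/T$. With $k$ anchors and $T$ steps, the best worst-case error is $(\Theta(\kappa^2k/T))^k$ once $T/k$ is large, where $\kappa$ is the condition number. For convex components and $n\ge\kappa$, it is $(\Theta(\kappa k/T))^k$. The lower bounds hold at arbitrarily small curvature, and the case $k=1$ refutes the published linear rate of MASAGA. Moving the table at every step also fails: with a constant step size, the method is then as slow as gradient descent. Occasional moves give the complexity $\mathcal O((n+\zeta\kappa\log\kappa)\log(1/\epsilon))$ for convex components, where $\zeta$ is the usual curvature constant. The same bound holds for loopless Riemannian SVRG, whose known guarantee is quadratic in $\kappa$.

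**Keywords:** Variance Reduction · Riemannian Manifold · Parallel Transport · Lower Bounds.

## 1 Introduction

Fitting a model whose parameters lie on a Riemannian manifold $\mathcal M$ leads to the problem

$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

We take the components $f_i$ to be $L$-smooth and their mean to be geodesically $\mu$-strongly convex, and write $\kappa=L/\mu$. For convex components in Euclidean space, both SVRG [7] and SAGA [3] reach accuracy $\epsilon$ with $\mathcal O((n+\kappa)\log(1/\epsilon))$ gradients. SVRG repeatedly computes a full gradient at a snapshot. SAGA instead remembers the latest gradient of each component, and evaluates one gradient per step.

Riemannian versions of SVRG are studied in [12,10,4]. The global guarantee in [12,4] is $\mathcal O((n+\zeta\kappa^2)\log(1/\epsilon))$. Biased recursive estimators, which use two gradients per step and periodic full gradients, achieve $\mathcal O((n+\sqrt n\kappa)\log(1/\epsilon))$ [15,4]. Kasai *et al.* [8] also extend to manifolds the convex analysis of such an estimator, whose Euclidean rate is linear in $\kappa$.

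A table raises an additional difficulty, because its entries come from different tangent spaces. On an embedded manifold they can be stored in the ambient space, as in the stationarity analysis of [14]. The intrinsic solution of Babanezhad *et al.* [1], MASAGA, transports every gradient to the starting point and transports it back when it is needed. We call the point where the table is kept the *anchor*. Transport errors caused by curvature have been bounded in other settings, such as bundle methods [5], but we know of no study of how the anchor affects the rate.

We therefore let the method move its table to the current iterate, and ask how often it should do so. A move costs $n$ transports and no gradients. In Euclidean space it changes nothing. On a manifold it determines the worst-case complexity, as the following summary shows for convex components, $n\ge\kappa\ge8$, bounded geometric constants and $\epsilon\to0$.

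| The table moves | Steps to reach accuracy $\epsilon$ |
|---|---|
| never (MASAGA) | $\Theta(\kappa/\epsilon)$ |
| $k-1$ times | $\Theta(k\kappa\,\epsilon^{-1/k})$ |
| every $\Theta(n+\kappa\log\kappa)$ steps | $\mathcal O((n+\kappa\log\kappa)\log(1/\epsilon))$ |
| at every step (constant step size, $n$ even) | $\Theta(n\kappa\log(1/\epsilon))$ |

The first row contradicts Theorem 1 of [1]. The second has the form of the upper bound of Konečný and Richtárik [9] for an SVRG-type method with $k$ snapshots. Thus, in the worst case, a continually refreshed table is worth no more than a single snapshot taken at its anchor. To our knowledge, the third row is the first rate nearly linear in $\kappa$ for a Riemannian SAGA or SVRG estimator.

Section 2 fixes notation and recalls MASAGA. Section 3 introduces the moving anchor and proves the upper bounds. Section 4 constructs the hard instances.

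## 2 Preliminaries

### 2.1 Riemannian Manifold

Let $\mathcal M$ be complete, with sectional curvature at least $K_{\min}$, where $K_{\min}\le0$. Let $\mathcal X$ be a compact set of diameter at most $D$. We require that any two of its points are joined by a unique minimizing geodesic, and that this geodesic lies in $\mathcal X$. We write $\mathrm d$ for the distance, $\mathrm{Exp}$ for the exponential map, $\mathrm{Log}$ for its inverse, and $\Gamma_x^y$ for parallel transport along the minimizing geodesic from $x$ to $y$.

Two constants describe the geometry. The first is

$$\zeta=\frac{\sqrt{|K_{\min}|}\,D}{\tanh(\sqrt{|K_{\min}|}\,D)},$$

with $\zeta=1$ if $K_{\min}=0$. The second, $\chi\ge1$, is a common Lipschitz constant on $\mathcal X$ of the maps $\mathrm{Log}_x$, $x\in\mathcal X$. On a Hadamard manifold one can take $\chi=1$. Our linear rates do not involve $\chi$.

**Lemma 1.** *(Toponogov's hinge theorem [2] with Lemma 5 of [13].) For $x,y\in\mathcal X$ and any tangent vector $\nu$ at $x$,*

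$$\mathrm d^2(\mathrm{Exp}_x\nu,y)\le \mathrm d^2(x,y)-2\langle\nu,\mathrm{Log}_xy\rangle+\zeta\|\nu\|^2 .$$

### 2.2 Smoothness and Convexity on Manifold

All functions are $C^2$ near $\mathcal X$. A function is *$L$-smooth*, *convex* or *$\mu$-strongly convex* if its Riemannian Hessian $H$ satisfies $\|H\|\le L$, $H\succeq0$ or $H\succeq\mu I$ on $\mathcal X$, respectively.

Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\nabla f(x^*)=0$ at a point $x^*\in\mathcal X$. Put

$$\Delta(x)=f(x)-f(x^*),\qquad S(x)=-\langle\nabla f(x),\mathrm{Log}_xx^*\rangle .$$

Let $\phi$ be the restriction of $f$ to the geodesic from $x^*$ to $x$, parametrized on $[0,1]$. Then $S(x)=\int_0^1\phi''$ and $\Delta(x)=\int_0^1(1-r)\phi''(r)\,dr$. Since $H^2\preceq LH$, we also have $\|\nabla f(x)\|\le\int_0^1\sqrt{L\phi''}$. Hence

$$\mu\,\mathrm d^2(x,x^*)\le S(x)\le L\,\mathrm d^2(x,x^*),\qquad \Delta(x)\le S(x),\qquad\|\nabla f(x)\|^2\le LS(x).\tag{1}$$

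Strong convexity also gives the standard bound $\|\nabla f\|^2\ge2\mu\Delta$.

### 2.3 MASAGA Algorithm

MASAGA keeps vectors $M[1],\dots,M[n]$, with mean $\bar M$, in the tangent space at $x_0$. At step $t$ it samples an index $i$, steps against the direction

$$\nabla f_i(x_t)-\Gamma_{x_0}^{x_t}(M[i]-\bar M),$$

and overwrites $M[i]$ with $\Gamma_{x_t}^{x_0}\nabla f_i(x_t)$.

The analysis in [1] uses the identity $\Gamma_{x_0}^{x_t}\Gamma_{x^*}^{x_0}=\Gamma_{x^*}^{x_t}$. On a curved manifold the two sides differ by the holonomy of the triangle $x^*x_0x_t$. Smoothness bounds the resulting error in $\nabla f_i(x^*)$ by $L$ times the perimeter of this triangle. The perimeter does not tend to zero as $x_t\to x^*$.

## 3 Optimization on Manifold with a Moving Anchor

Algorithm 1 adds one operation to MASAGA. It reduces to MASAGA when $\mathcal R$ is empty and the step size is constant.

**Algorithm 1** (MASAGA with a moving anchor)

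1. **Input:** $x_0$, a length $T'$, step sizes $\eta_t$, and move times $\mathcal R\subseteq\{1,\dots,T'-1\}$.
2. Set $a=x_0$ and $M[j]=\nabla f_j(x_0)$ for all $j$.
3. For $t=0,\dots,T'-1$:
   - If $t\in\mathcal R$, replace every $M[j]$ by $\Gamma_a^{x_t}M[j]$, and then set $a=x_t$.
   - Draw $i_t$ uniformly from $\{1,\dots,n\}$.
   - Set $\nu_t=\nabla f_{i_t}(x_t)-\Gamma_a^{x_t}(M[i_t]-\bar M)$ and $x_{t+1}=\mathrm{Exp}_{x_t}(-\eta_t\nu_t)$.
   - Set $M[i_t]=\Gamma_{x_t}^a\nabla f_{i_t}(x_t)$.
4. **Output:** $x_{\rm out}=x_{T'}$.

A *$(T,k)$-schedule* is a choice of $(T',(\eta_t),\mathcal R)$ with $T'\le T$, $0<\eta_t\le1/L$ and $|\mathcal R|\le k-1$. It may be drawn at random from a finite set, independently of the indices. A *phase* is a maximal stretch of steps with the same anchor. Our assumptions are as follows.

1. Every $f_i$ is $L$-smooth.
2. The mean $f$ is $\mu$-strongly convex, and $\nabla f(x^*)=0$ for some $x^*\in\mathcal X$.
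3. The manifold and the set $\mathcal X$ are as in Section 2.1.
4. The iterates stay in $\mathcal X$, and each step follows a minimizing geodesic.

Confinement to $\mathcal X$ is also needed in [1,12,4]. We say explicitly when the components are assumed convex.

### 3.1 Variance Bound

Define

$$W(x,a)=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\Gamma_a^x\nabla f_i(a)\|^2 .$$

For convex components on $\mathbb R^d$, the bound $W(x,a)\le4L(\Delta(a)+\Delta(x))$ follows by comparing both gradients with $\nabla f_i(x^*)$ [7]. That argument goes around a triangle. The inequality behind it can also fail on convex subsets of $\mathbb R^d$, where Drori [6] works along the segment instead. We likewise stay on the geodesic from $a$ to $x$, and estimate its length in the Hessian metric of $f$.

**Lemma 2.** *The inequality*

$$W(x,a)\le L\big(\alpha S(a)+\beta S(x)\big)\qquad(a,x\in\mathcal X)\tag{2}$$

*holds with* (a) $\alpha=\beta=2\kappa$. *For convex components, it also holds with* (b) $\alpha=\beta=4\log(1+2\kappa)$, *and with* (c) $\alpha=2$, $\beta=1+\chi^2\kappa$. *In* (b), *$S$ may be replaced by $\Delta$.*

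*Proof.* Part (a) follows from $W\le L^2\mathrm d^2(x,a)$, the triangle inequality and (1).

Now suppose that the components are convex. Let $\gamma:[0,1]\to\mathcal X$ be the geodesic from $a$ to $x$, of length $l$. Write $\phi=f\circ\gamma$, and let $H_i$ be the Hessian of $f_i$. Then

$$\nabla f_i(x)-\Gamma_a^x\nabla f_i(a)=\int_0^1\Gamma_{\gamma(r)}^xH_i\dot\gamma(r)\,dr .$$

Since $H_i^2\preceq LH_i$, we have $\frac1n\sum_i\|H_i\dot\gamma\|^2\le L\phi''$. Minkowski's inequality gives

$$W(x,a)\le L\Big(\int_0^1\sqrt{\phi''}\Big)^2.\tag{3}$$

For (b), let $w(r)=\min\{r,1-r\}$. Integration by parts yields

$$J:=\int_0^1w\phi''=\phi(0)+\phi(1)-2\phi(\tfrac12)\le\Delta(a)+\Delta(x).$$

From $\mu l^2\le\phi''\le Ll^2$ we get $\frac1{4\kappa}\int_0^1\phi''\le\mu l^2/4\le J$. By Cauchy–Schwarz,

$$\Big(\int_0^1\sqrt{\phi''}\Big)^2\le\int_0^1\Big(w+\frac1{4\kappa}\Big)\phi''\cdot\int_0^1\frac{dr}{w+1/(4\kappa)}\le 2J\cdot2\log(1+2\kappa).$$

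For (c), inequality (3) gives $W\le L(\phi'(1)-\phi'(0))$. By (1),

$$-\phi'(0)=-\langle\nabla f(a),\mathrm{Log}_ax\rangle\le S(a)+\chi\|\nabla f(a)\|\,\mathrm d(x,x^*)\le S(a)+\chi\sqrt{\kappa S(a)S(x)} .$$

Symmetrically, $\phi'(1)\le S(x)+\chi\sqrt{\kappa S(a)S(x)}$. Add the two bounds and use $2\chi\sqrt{\kappa S(a)S(x)}\le S(a)+\chi^2\kappa S(x)$. ∎

### 3.2 Convergence Analysis

Fix a pair $(\alpha,\beta)$ from Lemma 2, and put

$$A=\zeta\alpha\kappa,\qquad N=2n+14\zeta\beta\kappa .$$

Let $m\ge2N$ be an integer. Counting $t$ from the start of each phase, we use

$$\eta_t=\frac2{\mu w_t},\qquad w_t=2N+\max\{t-m,0\}.\tag{4}$$

The length $\tau$ of each phase is drawn independently from $\{m,\dots,2m-1\}$, with probabilities proportional to $w_\tau$. The constant-then-decreasing steps follow Stich [11], and the random length follows [9]. The Lyapunov function below is modeled on that of [1], but it compares the table with the gradients at the anchor.

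**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with $k$ such phases takes at most $2km$ steps and satisfies*

$$\mathbb E\,S(x_{\rm out})\le\Big(\frac{200\,\zeta\alpha\kappa}{m}+3e^{-m/(2N)}\Big)^kS(x_0).$$

*Proof.* Condition on the start of a phase with anchor $a$. Since $\tau$ is independent of the indices, we may run the phase for $2m$ steps and select $\tau$ afterwards. Write $S_t=S(x_t)$, $S_a=S(a)$ and

$$\Psi_t=\frac1n\sum_j\|M[j]-\nabla f_j(a)\|^2 .$$

*One step.* The direction $\nu_t$ has conditional mean $\nabla f(x_t)$ and variance at most $2W(x_t,a)+2\Psi_t$. By (1) and (2),

$$\mathbb E_t\|\nu_t\|^2\le3L\beta S_t+2L\alpha S_a+2\Psi_t .$$

The table satisfies

$$\mathbb E_t\Psi_{t+1}=\Big(1-\frac1n\Big)\Psi_t+\frac1nW(x_t,a).$$

Let $\Upsilon_t=\mu\big(\mathrm d^2(x_t,x^*)+4n\zeta\eta_t^2\Psi_t\big)$. Lemma 1 and $\eta_{t+1}\le\eta_t$ give

$$\frac{\mathbb E_t\Upsilon_{t+1}}\mu\le \mathrm d^2(x_t,x^*)-(2-7\zeta L\beta\eta_t)\eta_tS_t+4n\zeta\eta_t^2\Big(1-\frac1{2n}\Big)\Psi_t+6\zeta L\alpha\eta_t^2S_a .$$

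By (4), $7\zeta L\beta\eta_t\le\frac12$ and $\mu\eta_t\le\frac1{2n}$. Using $S_t\ge\mu\,\mathrm d^2(x_t,x^*)$, we obtain

$$\mathbb E_t\Upsilon_{t+1}\le\Big(1-\frac2{w_t}\Big)\Upsilon_t-\frac{S_t}{w_t}+\frac{24AS_a}{w_t^2}.\tag{5}$$

*One phase.* Let $q=e^{-m/(2N)}\le e^{-1}$. For $t<m$ we have $w_t=2N$, so (5) gives

$$\mathbb E\Upsilon_m\le q^2\Upsilon_0+6AS_a/N.$$

For $t\ge m$, multiply (5) by $w_t^2$, and use $w_t(w_t-2)\le(w_t-1)^2$ and $w_t=w_{t+1}-1$. The sum telescopes. For $m\le j\le2m$,

$$(w_j-1)^2\,\mathbb E\Upsilon_j+\sum_{t=m}^{j-1}w_t\mathbb ES_t\le4N^2\mathbb E\Upsilon_m+24AmS_a\le4N^2q^2\Upsilon_0+36AmS_a.\tag{6}$$

Since $\sum_{t=m}^{2m-1}w_t\ge\max\{4N^2,m^2/2\}$, it follows that

$$\mathbb ES_\tau\le q^2\Upsilon_0+72AS_a/m.\tag{7}$$

*The move.* Put $c=4n\zeta/(\mu N^2)$, so that $\Upsilon_0\le S_a+c\Psi_0$ and $c\Psi_j\le w_j^2\Upsilon_j/(4N^2)$. By (6) and $w_j^2\le2(w_j-1)^2$,

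$$c\,\mathbb E\Psi_\tau\le2q^2\Upsilon_0+18AmS_a/N^2 .$$

After the move, the table error $\Psi'$ at the new anchor $x_\tau$ is at most $2\Psi_\tau+2W(x_\tau,a)$. By (2) and the definition of $N$, we have $2cW(x_\tau,a)\le4AS_a/N+S_\tau$. Therefore

$$c\,\mathbb E\Psi'\le4q^2\Upsilon_0+38AmS_a/N^2+\mathbb ES_\tau.\tag{8}$$

Let $P=S_a+qc\Psi_0$, and let $P'=S_\tau+qc\Psi'$ be the same quantity for the next phase. We have $q^2\Upsilon_0\le qP$ and $q(m/N)^2\le16e^{-2}$. Thus (7) and (8) give

$$\mathbb EP'\le(1+5q)qP+\big(72(1+q)+608e^{-2}\big)\frac AmP\le\Big(3q+\frac{200A}m\Big)P .$$

In the first phase $\Psi_0=0$, so $P=S(x_0)$. Iterating over the $k$ phases proves the theorem. ∎

**Corollary 1.** *For convex components, use Lemma 2(b) and $m=\lceil60N\rceil$. Then $\mathbb ES(x_{\rm out})\le4^{-k}S(x_0)$. Relative accuracy $\epsilon\le\frac12$ costs*

$$\mathcal O\Big(\big(n+\zeta\kappa\log(1+2\kappa)\big)\log\frac1\epsilon\Big)$$

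*component gradients and parallel transports.*

After initialization, the method evaluates one gradient per step and never computes a full gradient. The moves add less than one transport per step on average.

Lemma 2 also improves the guarantee for loopless RSVRG [4], with no change to that algorithm. Its direction is

$$\nu_t=\nabla f_{i_t}(x_t)-\Gamma_{y_t}^{x_t}\big(\nabla f_{i_t}(y_t)-\nabla f(y_t)\big),$$

and its snapshot $y_t$ is replaced by $x_t$ with probability $1/n$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and the components are convex. Let $\beta=4\log(1+2\kappa)$, $\eta=1/(4\zeta\beta L)$ and $\Phi_t=\mathrm d^2(x_t,x^*)+\frac{n\eta}2S(y_t)$. Then loopless RSVRG satisfies*

$$\mathbb E\Phi_t\le\Big(1-\min\Big\{\frac1{2n},\frac1{4\zeta\beta\kappa}\Big\}\Big)^t\Phi_0 .$$

*Proof.* We have $\mathbb E_t\|\nu_t\|^2\le\|\nabla f(x_t)\|^2+W(x_t,y_t)\le L\beta(2S(x_t)+S(y_t))$. Lemma 1 then gives

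$$\mathbb E_t\Phi_{t+1}\le\mathrm d^2(x_t,x^*)-\eta S(x_t)+\frac{n\eta}2\Big(1-\frac1{2n}\Big)S(y_t).$$

Now apply (1). ∎

## 4 Lower Bounds: Transport on a Nearly Flat Manifold

The hard instances combine a very small curvature with very large component gradients that cancel in the mean. Transport rotates each large gradient slightly, and we can prescribe the resulting error on each of finitely many lines.

In the constructions we scale to $\mu=1$ and $L=\kappa\ge8$. A lower bound on the *relative error* means a lower bound on $\mathbb E\,e(x_{\rm out})/e(x_0)$ for each of $e=S$, $\Delta$ and $\mathrm d^2(\cdot,x^*)$.

### 4.1 Construction

Fix a $(T,k)$-schedule. A *run* is a realization of the schedule together with an index sequence. There are finitely many runs.

Write points of $\mathbb R^4$ as $x=(u,v,z)$ with $u\in\mathbb R^2$. Take a smooth function $b:\mathbb R^3\to[-2,2]$, numbers $\lambda_1,\lambda_2\in[2,3]$, and numbers $h_i,s_i$ such that

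$$\sum_is_i=0,\qquad\bar h:=\frac1n\sum_ih_i\ge2,\qquad|h_i|+2|s_i|<\kappa.\tag{9}$$

Let $\psi$ be a smooth, compactly supported function equal to $1$ on the unit ball. For small $\delta>0$, define the metric and the components by

$$G_\delta=|du|^2+\big(1+2\delta z\,b(u,v)\psi(x)\big)dv^2+dz^2,$$

$$f_i(x)=\tfrac12u^\top\mathrm{diag}(\lambda_1,\lambda_2)\,u+\tfrac12h_iv^2+z^2+\frac{s_i}\delta z .$$

We take $\mathcal X=\{|x|\le1/3\}$ and $x_0=(r/10,r/10,r,0)$, with $r>0$ chosen below. The minimizer is $x^*=0$.

The following *limit process* describes Algorithm 1 as $\delta\to0$. It has $z_t=0$. The $j$-th coordinate of $u_t$ follows Euclidean SAGA on $n$ copies of the quadratic with second derivative $\lambda_j$. The coordinate $v_t$ has a scalar table, initialized to $g_j=h_jr$.

To define the update of $v_t$, let $t'$ be the last move time strictly before $t$, or $0$ if there is none. Let $\omega_t$ be the mean of $b$ over the segment from $(u_{t'},v_{t'})$ to $(u_t,v_t)$. With $i=i_t$ and $\bar g=\frac1n\sum_jg_j$, set

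$$\xi_t=\omega_t(v_t-v_{t'}),\qquad v_{t+1}=v_t-\eta_t\big(h_iv_t-g_i+\bar g+s_i\xi_t\big).\tag{10}$$

The table then changes as follows.

- If $t\notin\mathcal R$, then $g_i$ becomes $h_iv_t+s_i\xi_t$.
- If $t\in\mathcal R$, then $g_i$ becomes $h_iv_t$, and every other $g_j$ becomes $g_j-s_j\xi_t$.

The coefficients of these recursions are bounded in terms of $\kappa$. We can therefore fix $r$, depending only on $T$ and $\kappa$, so that $|(u_t,v_t)|\le1/4$ in every run.

**Lemma 3.** *For small $\delta$, Assumptions 1–4 hold with $D=1$ and $\chi=2$. If $h_i-2|s_i|>1$ for all $i$, then every component is $1$-strongly convex. As $\delta\to0$, the sectional curvatures tend to zero uniformly, and the relative error tends to a limit that is at least $\mathbb Ev_{\rm out}^2/(1.03r^2)$.*

*Proof.* The metric is Euclidean outside a fixed compact set, and it tends to the Euclidean metric in $C^\infty$. Hence it is complete and its curvature tends to zero. For small $\delta$, minimizing geodesics between points of $\mathcal X$ are unique. The maps $\mathrm{Exp}$, $\mathrm{Log}$ and $\Gamma$ converge in $C^1$ on compact sets to their Euclidean counterparts. The Hessian of $|x|^2$ tends to $2I$, so $\mathcal X$ is geodesically convex. This gives Assumption 3 with the stated constants.

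On $\mathcal X$ we have $\nabla z=\partial_z$, and for any tangent vector $X$,

$$\nabla_X\partial_z=\frac{\delta b}{1+2\delta zb}\,dv(X)\,\partial_v.\tag{11}$$

Thus the Hessian of $f_i$ converges uniformly to $\mathrm{diag}(\lambda_1,\lambda_2,h_i+s_ib,2)$. With (9), this proves Assumptions 1 and 2 and the claim about the components.

Integrating (11) along the geodesic from $x$ to $y$ gives, uniformly for $x,y\in\mathcal X$,

$$\frac{\partial_z-\Gamma_x^y\partial_z}\delta\longrightarrow\bar b(x,y)\,\big(v(y)-v(x)\big)\,\partial_v,\tag{12}$$

where $\bar b(x,y)$ is the mean of $b$ over the straight segment.

Write $M[j]=s_j\partial_z/\delta+\tilde M[j]$. Because $\sum_js_j=0$, the tables $M$ and $\tilde M$ have the same mean. In the variables $(x_t,\tilde M)$, the factor $1/\delta$ enters Algorithm 1 only through the left side of (12). Reading entry $i$ adds $s_i\xi_t\partial_v$ to the limiting direction, and writing it adds the same vector to $\tilde M[i]$. At a move, $s_j\xi_t\partial_v$ is subtracted from each $\tilde M[j]$, after which reading and writing involve no transport. These are the rules of the limit process, with $g_j$ the $v$-component of $\tilde M[j]$.

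By induction on $t$, each of the finitely many runs converges to the limit process and satisfies Assumption 4 for small $\delta$. Finally, each error measure converges to a positive diagonal quadratic form. Scale this form so that the coefficient of $v^2$ is $1$. It is then at least $v^2$ everywhere, and at most $1.03r^2$ at $x_0$. ∎

The next lemma lets us prescribe the numbers $\omega_t$.

**Lemma 4.** *Take finitely many nondegenerate segments in $\mathbb R^d$, and a sign $\omega_\ell\in\{\pm1\}$ for each line $\ell$ containing one of them. There is a smooth $b:\mathbb R^d\to[-2,2]$ whose mean over each given segment in $\ell$ is $\omega_\ell$.*

*Proof.* Cut each line at the endpoints of its segments and at its intersections with the other lines. On each bounded piece of $\ell$, choose a smooth function with values in $[0,2]$, mean $1$ and compact support in the interior of the piece. Multiply it by $\omega_\ell$. Extend these functions by cutoffs to thin tubes that avoid one another and the other lines, and add them. ∎

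The coordinates $u$, which do not depend on $b$, serve to keep the segments in general position.

**Lemma 5.** *There are $\lambda_1,\lambda_2\in[2,3]$ such that:*

(i) *within each run, the points $u_t$ are distinct and no three are collinear;*

(ii) *any two parallel increments $u_{t+1}-u_t$, from the same run or from different runs, point in the same direction.*

*Proof.* In each run, $u_t=\frac r{10}(P_t(\lambda_1),P_t(\lambda_2))$ for polynomials defined by $P_0=1$ and

$$P_{t+1}(\lambda)=P_t(\lambda)-\eta_t\lambda Q_t(\lambda),\qquad Q_t=P_t-P_{\tau_{i_t}}+\frac1n\sum_jP_{\tau_j}.$$

Here $\tau_j$ is the last time before $t$ at which $j$ was drawn, or $0$ if there is none. By induction, $\deg P_t=\deg Q_t=t$ and $P_t(0)=Q_t(0)=1$.

Collect, over all runs, the polynomials $Q_t$ and $P_t-P_s$ with $s<t$. For linearly independent members $F,\tilde F$ of this finite set, the determinant $F(\lambda_1)\tilde F(\lambda_2)-F(\lambda_2)\tilde F(\lambda_1)$ is a nonzero polynomial. Choose $(\lambda_1,\lambda_2)$ so that none of these determinants vanishes, and no member vanishes at $\lambda_1$.

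For $t_1<t_2<t_3$, the polynomials $P_{t_2}-P_{t_1}$ and $P_{t_3}-P_{t_1}$ have different degrees, which proves (i). If two increments are parallel, their polynomials $Q$ are linearly dependent. Both equal $1$ at zero, so they coincide, which proves (ii). ∎

We fix these values of $\lambda_1$ and $\lambda_2$ from now on.

### 4.2 MASAGA with Few Anchors

**Theorem 3.** *Let $n\ge2$, $\kappa\ge8$ and $K>0$. For every $(T,k)$-schedule there is a four-dimensional problem satisfying Assumptions 1–4, with $D=1$, $\chi=2$ and sectional curvatures in $[-K,K]$, on which the relative error is at least*

$$\Big(8+\frac{1200\,T}{k\theta}\Big)^{-k}\tag{13}$$

*with $\theta=\kappa^2$. There is also such a problem with $\mu$-strongly convex components, for which (13) holds with $\theta=\min\{n,\kappa\}$.*

*Proof.* *The components.* Given $s>0$ and an integer $1\le p\le n/2$, let $s_i=s$ for $i\le p$, and $s_i=-sp/(n-p)$ otherwise. Then $\sum_is_i=0$, $|s_i|\le s$, and

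$$\sigma^2:=\frac1n\sum_is_i^2=\frac{s^2p}{n-p},\qquad\frac1n\sum_i|s_i|=\frac{2sp}n .$$

For the first claim, take $p=\lfloor n/2\rfloor$, $s=\kappa/4$ and $h_i=2$. Then $\sigma^2\ge\kappa^2/32$.

For the second, take $p=\lceil n/\kappa\rceil$, $s=n/(6p)\le\kappa/6$ and $h_i=1+3|s_i|$. Then $h_i-2|s_i|>1$ and $\sigma^2\ge n/(36p)$.

In both cases (9) holds, $\bar h=2$, and $\sigma^2\ge\theta/72$.

*The metric.* Consider the segments $[u_{t'},u_t]\subset\mathbb R^2$, for $t\ge1$, over all runs. Give their lines independent uniform signs, and let $b=b(u)$ be the function from Lemma 4. By Lemma 5(i), the segments of any one run lie on distinct lines. So, conditionally on the run, the numbers $\omega_t$ with $t\ge1$ are independent uniform signs. Given the schedule, they are therefore independent of the indices.

Fix a realization of the schedule, and let $\mathbb E_t$ condition on the indices and signs before time $t$. Since $\xi_0=0$, equation (10) gives, for all $t\ge0$,

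$$\mathbb E_tv_{t+1}=(1-2\eta_t)v_t,\qquad\mathbb E_tv_{t+1}^2\ge(1-2\eta_t)^2v_t^2+\eta_t^2\sigma^2(v_t-v_{t'})^2.\tag{14}$$

*One phase.* Take a phase of length $m$ that starts at time $t_0$. We claim that

$$\mathbb E_{t_0}v_{t_0+m}^2\ge\Big(\frac{64}9+\frac{16m}{\sigma^2}\Big)^{-1}v_{t_0}^2.\tag{15}$$

We may assume that $v_{t_0}\ne0$. Put

$$\gamma_j=2\eta_{t_0+j}\le\tfrac14,\qquad\pi_j=\prod_{l<j}(1-\gamma_l),\qquad e_j=\mathbb E_{t_0}v_{t_0+j}^2/v_{t_0}^2 .$$

By (14), $\mathbb E_{t_0}v_{t_0+j}=\pi_jv_{t_0}$. Jensen's inequality gives $e_j\ge\pi_j^2$ and, for $1\le j<m$,

$$e_{j+1}\ge(1-\gamma_j)^2e_j+\gamma_j^2\,\frac{\sigma^2}4(1-\pi_j)^2 .$$

If $\pi_m>1/2$, then $e_m\ge1/4$ and (15) holds. Otherwise, let $j_0$ be the first index with $\pi_{j_0}\le1/2$. Then $\pi_{j_0}\ge3/8$, so $e_{j_0}\ge9/64$. For positive $x,y$ and any $\gamma$,

$$(1-\gamma)^2x+\gamma^2y\ge(1/x+1/y)^{-1}.$$

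Hence $1/e_{j+1}\le1/e_j+16/\sigma^2$ for $j\ge j_0$, which proves (15).

*All phases.* There are at most $k$ phases, of total length at most $T$. By (15) and the arithmetic–geometric mean inequality,

$$\mathbb Ev_{\rm out}^2\ge\Big(\frac{64}9+\frac{1152\,T}{k\theta}\Big)^{-k}r^2 .$$

This bound survives averaging over the schedule. Some fixed assignment of signs to lines therefore satisfies it. Since $8/(64/9)$ and $1200/1152$ both exceed $1.03$, Lemma 3 gives (13) for small $\delta$. ∎

**Corollary 2.** *Fix $n\ge2$ and $\kappa\ge8$. Let $\mathcal E(T,k)$ be the infimum over $(T,k)$-schedules of the worst value of $\mathbb ES(x_{\rm out})/S(x_0)$, over problems that satisfy Assumptions 1–4 with $\zeta,\chi\le2$. There are absolute constants $c,C>0$ such that, whenever $T/k\ge C(n+\kappa^2)\log(n+\kappa)$,*

$$\Big(\frac{c\,\theta k}T\Big)^k\le\mathcal E(T,k)\le\Big(\frac{C\,\theta k}T\Big)^k$$

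*with $\theta=\kappa^2$. If only convex components are allowed and $n\ge\kappa$, the same holds with $\theta=\kappa$.*

*Proof.* The lower bound is Theorem 3 with $K=1$, since $T/k\ge\theta$. For the upper bound, apply Theorem 1 with $\zeta=\chi=2$ and $m=\lfloor T/(2k)\rfloor$. Use Lemma 2(a) in the general case and Lemma 2(c) in the convex case. Then $\zeta\alpha\kappa=4\theta$ and $N\le2n+140\kappa^2$. For large $C$, the condition on $T/k$ gives $m\ge2N$ and $e^{-m/(2N)}\le1/m$. ∎

**Corollary 3.** *Fix $n\ge2$, $\kappa\ge8$ and $B>0$. A schedule that guarantees relative error $\epsilon$ in $B\log(1/\epsilon)$ steps on the problems of Theorem 3 must allow $\Omega(\log(1/\epsilon))$ anchors. Moreover, Theorem 1 of [1] is false as stated.*

*Proof.* By (13), the ratio $y=\log(1/\epsilon)/k$ satisfies $y\le\log(8+1200By/\theta)$. It is therefore bounded in terms of $B/\theta$.

For the second claim, take $K_{\min}=-1$ and $D=1$. Theorem 1 of [1] prescribes a constant step size below $1/L$. Its conclusion implies

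$$\mathbb E\,\mathrm d^2(x_T,x^*)\le C'(1-\rho)^T\mathrm d^2(x_0,x^*),$$

where the step size, $C'$ and $\rho>0$ depend only on $n,L,\mu,\zeta$ and a fixed tuning constant. For large $T$, this contradicts (13) with $k=1$. ∎

The hard problem depends on $T$. What fails is thus any linear guarantee in terms of the stated parameters, and MASAGA may still converge linearly on a particular problem. Requiring $\|\nabla f_i\|\le L$ does not rescue the theorem of [1]. Indeed, multiplying both the metric and the functions by a small constant shrinks the gradient norms, while it leaves $L$, $\mu$, $\zeta$ and the iterates unchanged.

### 4.3 MASAGA with a Move at Every Step

The opposite policy carries the table along the trajectory. Each transport error is then small, but the errors can accumulate with the same sign.

**Theorem 4.** *Run Algorithm 1 for $T\ge2$ steps, with a constant step size $\eta\le1/L$ and a move at every $t\ge1$.*

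(i) *Under Assumptions 1–4, the choice $\eta=1/(4nL)$ gives $\mathbb E\Delta(x_T)\le\big(1-\frac1{6n\kappa}\big)^T\Delta(x_0)$.*

(ii) *Let $n$ be even and $\kappa\ge8$. There is a problem satisfying Assumptions 1–4, with $\mu$-strongly convex components, $D=1$ and arbitrarily small curvature, on which the relative error is at least*

$$\Big(1-\frac8{n\kappa}\Big)^{2T}\ \text{ if }\eta<\frac8{nL},\qquad\qquad\frac1{n^4}\Big(1+\frac{\eta L}8-\frac1n\Big)^{2(T-2)}\ \text{ otherwise.}$$

*Proof.* (i) Define $\Psi_t$ as in Theorem 1, just after the move to $x_t$, and let $F_t=\|\nabla f(x_t)\|^2$. Then $\mathbb E_t\|\nu_t\|^2\le F_t+\Psi_t$. Step $t$ resets the error of one entry to zero. The next move increases the norm of each error by at most $L\eta\|\nu_t\|$. Using $(x+y)^2\le(1+\frac1{2n})x^2+3ny^2$ for the table, and smoothness for the objective, we get

$$\mathbb E_t\Psi_{t+1}\le\Big(1-\frac1{2n}\Big)\Psi_t+\frac{3(F_t+\Psi_t)}{16n},$$

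$$\mathbb E_t\Delta(x_{t+1})\le\Delta(x_t)-\frac{F_t}{4nL}+\frac{F_t+\Psi_t}{32n^2L}.$$

Since $F_t\ge2\mu\Delta(x_t)$,

$$\mathbb E_t\Big[\Delta(x_{t+1})+\frac{\Psi_{t+1}}{4L}\Big]\le\Big(1-\frac{11}{32n\kappa}\Big)\Delta(x_t)+\Big(1-\frac3{16n}\Big)\frac{\Psi_t}{4L}.$$

Together with $\Psi_0=0$, this proves (i).

(ii) Scale to $\mu=1$. If $\eta<8/(n\kappa)$, take $f_i(x)=x^2/2$ on $\mathbb R$, with $x_0\neq0$ small. Then $\mathbb Ex_T=(1-\eta)^Tx_0$, and Jensen's inequality gives the claim.

Otherwise, use Section 4.1 with $h_i=\kappa/2$ and $s_i=(-1)^i\kappa/8$. These satisfy (9) and $h_i-2|s_i|>1$.

First consider the recursion (10) with $\xi_t$ replaced by $|v_t-v_{t-1}|$ for $t\ge1$. Its runs trace finitely many segments from $(u_{t-1},v_{t-1})$ to $(u_t,v_t)$ in $\mathbb R^3$. By Lemma 5, segments on a common line $\ell$ point in the same direction. Their increments in $v$ therefore share a sign $\omega_\ell$, which we take to be $+1$ if the increments vanish. Choose $b$ by Lemma 4. By induction on $t$, the limit process for this $b$ has exactly $\xi_t=|v_t-v_{t-1}|$.

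Let $g^t$ be the scalar table just after the move at time $t$, with $g^0$ the initial table. Write

$$\nu_t=\frac\kappa2v_t-g^t_{i_t}+\bar g^t,\qquad c_t=-\frac1n\sum_j(-1)^jg_j^t .$$

Then $v_{t+1}=v_t-\eta\nu_t$ and $\mathbb E_t[(-1)^{i_t}\nu_t]=c_t$. To obtain $g^{t+1}$, we overwrite entry $i_t$ by $\kappa v_t/2$ and subtract $s_j\eta|\nu_t|$ from each entry $j$. Hence

$$\mathbb E_tc_{t+1}=\Big(1-\frac1n\Big)c_t+\frac{\eta\kappa}8\mathbb E_t|\nu_t|\ge\varrho\,c_t,\qquad\varrho=1+\frac{\eta\kappa}8-\frac1n .$$

Since $c_0=0$ and $\nu_0=\kappa r/2$, we have $\mathbb Ec_1=\eta\kappa^2r/16$. It follows that

$$\mathbb E|v_T|\ge\big|\mathbb E[(-1)^{i_{T-1}}v_T]\big|=\eta\,\mathbb Ec_{T-1}\ge\frac{\eta^2\kappa^2r}{16}\varrho^{T-2}\ge\frac{4r}{n^2}\varrho^{T-2}.$$

Square this bound and apply Lemma 3. ∎

For $\epsilon<n^{-4}$, every constant step size $\eta\le1/L$ therefore needs $\Omega(n\kappa\log(1/\epsilon))$ steps in the worst case. This is the gradient cost of full gradient descent.

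## 5 Conclusion

The location of a gradient table has no effect in Euclidean space, but on a manifold it determines the worst-case rate. A fixed anchor gives the $1/T$ rate of SGD, and each further anchor adds one power of $1/T$. Logarithmically many anchors are necessary and sufficient for linear convergence, while a move at every step with a constant step size gives the rate of gradient descent. For convex components, well-spaced moves recover the Euclidean complexity of SAGA, up to a factor $\zeta\log\kappa$ in the condition number.

We have not shown that this logarithm is necessary. Our lower bounds cover schedules that are independent of the sampled indices, with anchors placed at iterates. They do not cover adaptive rules, and they make no claim about a prescribed manifold such as the sphere. A natural next question is how the number of anchors depends on the product of the curvature and the size of the component gradients.
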